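# Near-Optimal Gradient Bounds in Every Direction from Lower- and Upper-Bound Arithmetic Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

A logical constraint that is too hard to compile can be enclosed between a lower-bound and an upper-bound arithmetic circuit (AC). From such a pair, Dierckx et al. [2025] derived an interval for each partial derivative of the weighted model count. A learner moves many weights at once, however, and adding these intervals can overestimate the error by an unbounded factor. We bound the derivative along an arbitrary direction. For $n$ independent boolean variables with literal weights at least $\omega>0$, our interval is deterministic and at most $1+\varepsilon$ times as long as the shortest one that the two ACs can justify. It takes $O(\varepsilon^{-2/3}\log(\kappa/\varepsilon))$ evaluations of the ACs at complex weights, where $\kappa\le\omega^{-n}$. Computing the shortest interval exactly is #P-hard, and no fixed linear combination of evaluations improves the exponent $2/3$. We also find, with polynomially many arithmetic operations, the direction with the best guaranteed rate of ascent, up to a factor $1+\varepsilon$ on the interval and an additive tolerance.

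## 1 Introduction

Many neuro-symbolic (NeSy) systems train a neural network through a logical constraint [Manhaeve *et al.*, 2018; Xu *et al.*, 2018]. A training step has three parts: (I) The network outputs a weight for each variable; (II) *Weighted Model Counting* (WMC) turns these weights into the probability that the constraint holds; (III) The gradient of this probability is propagated back through the network. Parts (II) and (III) are easy once the constraint is compiled into an *Arithmetic Circuit* (AC), but full compilation is often out of reach. The `LUBAC` framework of Dierckx et al. [2025] therefore compiles two partial ACs, one on each side of the constraint. Its main theorem encloses each true partial derivative in an interval computed from the two ACs.

Part (III) needs more than partial derivatives. Changing a network parameter moves all weights along some direction $v$, and the chain rule then adds one interval per variable. The endpoints of these intervals are generally reached by different formulas, so their sum is pessimistic. The shortest valid interval is easy to describe, but its radius is a sum of exponentially many absolute values, over a set known only as the difference of two ACs.

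This paper shows that the two ACs nevertheless give this interval to any relative accuracy. We work with independent boolean variables whose weights lie strictly between 0 and 1. First, we prove an explicit bound for every direction, within a factor $1+\varepsilon$ of the best bound that depends only on the two ACs (Theorem 1). It uses nothing but forward passes at complex weights. For a fixed $\varepsilon$ and weights bounded away from 0 and 1, their number is at most logarithmic in the factor gained over the chain rule. Second, we show that the exact optimum is #P-hard and that our exponent of $\varepsilon$ is optimal among linear evaluation rules (Theorem 2). Finally, we optimise over all directions, up to the same factor and an additive tolerance (Theorem 3). This can certify progress even when every partial derivative has an interval containing zero.

## 2 Problem Setting & Related Work

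**Queries.** A query is a CNF formula $F$ over $x_1,\dots,x_n$. Given $w\in(0,1)^n$, the literals have weights $w_{x_k}=w_k$ and $w_{\neg x_k}=1-w_k$. We write $\omega$ for the smallest literal weight. An interpretation $I$ contains one literal per variable and has weight $p(I)=\prod_{l\in I}w_l$. The WMC $P^*$ is the total weight of the models of $F$.

**Partial Circuits.** We are given two ACs, built from $+,-,\times$, that compute the polynomials
$$P^{lb}=\sum_{I\in A}p(I),\qquad P^{ub}=\sum_{I\in B}p(I),$$
where the set of models of $F$ contains $A$ and is contained in $B$. Any formula with this property is called *consistent* with the ACs. We assume nothing else about their structure. Let
$$G=B\setminus A,\qquad \Delta=P^{ub}-P^{lb},\qquad P^{mid}=\tfrac12(P^{lb}+P^{ub}).$$
With $\partial_k=\partial/\partial w_k$, Theorem 1 of Dierckx et al. [2025] can be rewritten as
$$|\partial_kP^*-\partial_kP^{mid}|\le R_k:=\Delta+(\tfrac12-w_k)\,\partial_k\Delta. \tag{1}$$

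**Example 1.** *We reuse their example $F=(\neg x_1\vee x_3)\wedge(x_2\vee x_3)$, with $w=(0.99,0.5,0.65)$ and*
$$P^{lb}=w_1w_3+(1-w_1)w_2,\qquad P^{ub}=1-w_1(1-w_3).$$
*The set $G$ consists of the two interpretations containing $\neg x_1$ and $\neg x_2$. We have $\Delta=0.005$, $\nabla P^{mid}=(-0.1,0.005,0.99)$, $R_1=0.25$ and $R_2=0.005$.*

**Related Work.** The closest result is (1). Its counterpart for Banzhaf values of positive DNFs appears in [Abramovich *et al.*, 2023, Proposition 12]. Maene et al. [2024] give probabilistic guarantees on partial derivatives by sampling models. Recent approximate inference methods bound the error on the probability itself [Valentin *et al.*, 2026; Badreddine *et al.*, 2026]. We know of no earlier near-optimal bound on directional derivatives from partial ACs.

Related exponential sums arise in counting knapsack solutions [Gopalan *et al.*, 2010] and in computing total variation distances. For the latter, Feng et al. [2024] sparsify likelihood ratios. Fu [2026] compresses zonotopes deterministically, in time exponential in the number of mixture components. Bhattacharyya et al. [2026] use random Lewis-weight sampling on structured circuits. These methods follow the internal structure of the model, whereas we only evaluate two polynomials. Trigonometric approximation is also used by Li and Yang [2026] for spin systems.

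Our analytic tools are classical. Absolute moments can be written as integrals of a characteristic function [von Bahr, 1965]. The series in Lemma 1 is a Weierstrass–Mandelbrot function, and its analysis by Poisson summation is due to Berry and Lewis [1980]; see also Kahane [1981] on related approximations of helices.

## 3 Evaluating Partial Circuits

This section identifies the shortest valid interval, and then describes the evaluations from which we compute it.

### 3.1 From Derivatives to Scores

Fix $v\in\mathbb R^n$ and $a\in\mathbb R$, and define
$$DP=aP+\sum_k v_k\,\partial_kP .$$
For $a=0$, this is the directional derivative $\partial_vP$. The term $aP$ serves for log-likelihood losses in Section 6. Give each literal and each interpretation a *score*:
$$s_{x_k}=\frac{v_k}{w_k},\qquad s_{\neg x_k}=-\frac{v_k}{1-w_k},\qquad S(I)=a+\sum_{l\in I}s_l .$$
The product rule gives $Dp(I)=p(I)S(I)$. Define
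$$R=\frac12\sum_{I\in G}p(I)\,|S(I)|,\qquad R^{box}=\frac{|a|\Delta}{2}+\sum_k|v_k|R_k .$$
The second radius is the one obtained from (1) and the chain rule. When $a=0$, we write $R(v)$ to show the dependence on $v$.

**Proposition 1.** *Over all consistent formulas, the minimum and maximum of $DP^*$ are $DP^{mid}-R$ and $DP^{mid}+R$. Moreover, $R(e_k)=R_k$ for each unit vector $e_k$, and $R\le R^{box}$.*

(Proof in Appendix A.)

Hence (1) is optimal along the coordinate axes, and $R$ is the radius to aim for in any other direction.

### 3.2 Evaluation at Complex Weights

For complex literal weights $z$, let $\Delta[z]=\sum_{I\in G}\prod_{l\in I}z_l$. If every $Z_k=z_{x_k}+z_{\neg x_k}$ is nonzero, then
$$\Delta[z]=\Big(\prod_kZ_k\Big)\,\Delta\Big(\frac{z_{x_1}}{Z_1},\dots,\frac{z_{x_n}}{Z_n}\Big).$$
We call this an *evaluation*. It costs one forward pass through each AC and $O(n)$ further operations. Arithmetic operations and elementary functions have unit cost. Appendix C treats rounded weights and the case $Z_k=0$.

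A single evaluation at $z_l=w_le^{\mathrm its_l}$ gives
$$\Phi(t):=\sum_{I\in G}p(I)\,e^{\mathrm itS(I)}=e^{\mathrm iat}\,\Delta[z].$$
Running it on power series in $t$, truncated after $t^2$, gives both $\Delta=\Phi(0)$ and
$$m:=\sum_{I\in G}p(I)S(I)^2=-\Phi''(0).$$
If $m=0$, then $R=0$ and $DP^*=DP^{mid}$. We assume $m>0$ in Theorem 1.

## 4 Combining Lower- and Upper-Bound Circuits Along a Direction

This section states our bound and gives an algorithm that chooses its parameters.

### 4.1 Analysis of Gradients

The following example shows what the chain rule loses.

**Example 2.** *In Example 1, take $a=0$ and $v=(-1,40,0)$. Then $\partial_vP^{mid}=0.3$ and $R^{box}=0.45$. The resulting interval $[-0.15,0.75]$ does not determine the sign of the derivative. Both interpretations in $G$ have score $100-80=20$, so $R=0.05$. For $v=(-1,50,0)$, we even have $R=0$ while $R^{box}=0.5$.*

To compute $R$ without enumerating $G$, we replace the absolute value by cosines. The error must be relative, and uniform over all scales of the score.

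**Lemma 1.** *Let $h,t_0>0$ and $t_j=t_0e^{jh}$. For every real $s$, the series*
$$W(s)=\frac{2h}{\pi}\sum_{j\in\mathbb Z}\frac{1-\cos(t_js)}{t_j}$$
*satisfies $\big|W(s)-|s|\big|\le0.265\,h^{3/2}|s|$.*

(Proof in Appendix B.)

Averaging $W(S(I))$ over $G$ turns each cosine into one evaluation. This leads to our main result.

**Theorem 1.** *Let $F$ be consistent with the two ACs, let $w\in(0,1)^n$, and let $(a,v)$ be such that $m>0$. For $0<h\le1$ and an integer $N\ge0$, set $\delta=0.27h^{3/2}$, $t_j=2\sqrt{\Delta/m}\;e^{jh}$, and*
$$Q=\frac h\pi\sum_{j=-N}^{N}\frac{\Delta-\operatorname{Re}\Phi(t_j)}{t_j},\qquad T=\frac2\pi\sqrt{\Delta m}\;e^{-Nh},\qquad \widehat R=\frac{Q+T}{1-\delta}.$$

*(i) For every such $h$ and $N$,*
$$DP^{mid}-\widehat R\;\le\;DP^*\;\le\;DP^{mid}+\widehat R. \tag{2}$$

*(ii) For $0<\varepsilon\le1/2$, Algorithm 1 chooses $h$ and $N$ such that $R\le\widehat R\le(1+\varepsilon)R$. After computing $\Delta$ and $m$, it makes at most*
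$$\varepsilon^{-2/3}\ln\frac{64\kappa}{\varepsilon^2}+3$$
*evaluations, where $\kappa=\Delta m/(4R^2)$.*

*(iii) We have $1\le\kappa\le\min\{\omega^{-n},\ R^{box}/(\omega R)\}$.*

(Proof in Appendix C.)

**Example 3.** *For $v=(-1,40,0)$, we have $m=2$ and $\kappa=1$. With $\varepsilon=0.1$, at most 43 evaluations give an interval inside $[0.245,0.355]$. The sign is now certified. The true derivative is $0.315$.*

### 4.2 Computing the Bound

Algorithm 1 widens the range of frequencies $t_j$ until the tail term $T$ is small. It does not need to know $\kappa$. By part (i), it can also be interrupted at any time with a valid interval.

**Algorithm 1** Near-optimal radius from two partial ACs

```
Require: the two ACs, weights w, a pair (a, v), accuracy ε ≤ 1/2
Ensure: a radius between R and (1+ε)R
 1: compute Δ and m; if m = 0 then return 0
 2: h ← ε^(2/3);  t0 ← 2·sqrt(Δ/m);  N ← 0
 3: Q ← (h/π)·(Δ − Re Φ(t0))/t0;  T ← (2/π)·sqrt(Δ·m)
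 4: while T > ε·Q/4 do
 5:     N ← N + 1;  T ← T·exp(−h)
 6:     for t ∈ {t0·exp(Nh), t0·exp(−Nh)} do
 7:         Q ← Q + (h/π)·(Δ − Re Φ(t))/t
 8:     end for
 9: end while
10: return (Q + T)/(1 − 0.27·ε)
```

For ACs of total size $C$, the cost is $O((n+C)\,\varepsilon^{-2/3}\log(\kappa/\varepsilon))$ operations. Using $\min\{\widehat R,R^{box}\}$ gives a bound that is never worse than (1) and equals it along the axes.

## 5 Accuracy and Cost

This section answers three questions: (I) How much is gained over the chain rule? (II) Can the optimal radius be computed exactly? (III) Can fewer evaluations suffice?

**I) How much is gained over the chain rule?** Example 2 shows that the gain is unbounded. A large gain is also the rule when the direction involves many variables.

**Corollary 1.** *For every pair of ACs with $\Delta>0$, for $a=0$ and $v\neq0$, the output of Algorithm 1 satisfies*
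$$\widehat R\le(1+\varepsilon)\,\frac{\|v\|_2}{\omega\|v\|_1}\sqrt{\frac{\ln(2/\Delta)}2}\;R^{box}.$$

(Proof in Appendix D. It uses the standard argument for the level-1 inequality [O'Donnell, 2014].)

For weights $1/2$ and $v\in\{-1,1\}^n$, the interval thus shrinks by a factor of at least $\sqrt{n/(2\ln(2/\Delta))}/(1+\varepsilon)$, whatever the ACs are.

**II) Can the optimal radius be computed exactly?** Part (i) of Theorem 2 below shows that doing so is #P-hard, even for trivial ACs.

**III) Can fewer evaluations suffice?** A *linear rule with $K$ evaluations* is an estimate $\sum_{j=1}^Kc_j\Delta[z^{(j)}]$. Its complex coefficients and weights may depend on $w$, $v$ and $\varepsilon$, but not on the ACs. It is *$\varepsilon$-accurate* if it differs from $R(v)$ by at most $\varepsilon R(v)$ for every pair of ACs. Lemma 1 with a fixed range of frequencies gives such a rule.

**Theorem 2.** *Let all weights be $1/2$.*

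*(i) Computing $R(v)$ exactly for rational $v$ is #P-hard, even if $P^{lb}=0$ and $P^{ub}=1$.*

*(ii) For every $0<\varepsilon\le1/25$, there is a direction $v$ on $O(\log(1/\varepsilon))$ variables for which every $\varepsilon$-accurate linear rule needs more than $\varepsilon^{-2/3}/8-1$ evaluations. For this direction, an $\varepsilon$-accurate linear rule with $O(\varepsilon^{-2/3}\log(1/\varepsilon))$ evaluations exists.*

(Proof in Appendix E.)

Part (ii) makes no claim about adaptive, nonlinear or randomised algorithms.

## 6 Improvements of the Learning Algorithm

We now use Theorem 1 for two tasks that arise during training.

**Log-Likelihood Losses.** The semantic loss $-\ln P^*$ involves the probability and its gradient together. The parameter $a$ lets us bound them jointly.

**Corollary 2.** *Assume $P^{lb}>0$ and run Algorithm 1 with $a=-\partial_vP^{mid}/P^{mid}$. Then*
$$|\partial_v\ln P^*-\partial_v\ln P^{mid}|\le\widehat R/P^{lb}.$$
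*This interval is at most $(1+\varepsilon)P^{mid}/P^{lb}$ times as long as any interval that is valid for all consistent formulas.*

(Proof in Appendix D.)

**Choice of the Direction.** Let the weights depend on $d$ network parameters, with Jacobian $J\in\mathbb R^{n\times d}$ scaled to have spectral norm at most 1. By Proposition 1, the rate of ascent that the ACs guarantee along $u\in\mathbb R^d$ is exactly
$$\gamma(u)=\partial_{Ju}P^{mid}-R(Ju).$$

**Example 4.** *Let $P^{lb}=w_1(1-w_2)$ and $P^{ub}=1-(1-w_1)w_2$, with $w=(\frac12,\frac12)$ and $J$ the identity. Inequality (1) places the gradient in $[0,1]\times[-1,0]$. This box contains zero, so it certifies no ascent direction. Yet $u=(1,-1)/\sqrt2$ has $R(u)=0$ and $\gamma(u)=1/\sqrt2$.*

Such directions can be found efficiently and without randomness.

**Theorem 3.** *Let $w\in(0,1)^n$, $\|J\|_2\le1$, $0<\varepsilon\le1/2$ and $0<\tau<1$. A deterministic algorithm returns a vector $u$ with $\|u\|_2\le1$ and a number $r$ such that*
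$$\partial_{Ju}P^*\;\ge\;\gamma(u)\;\ge\;r\;\ge\;\max_{\|u'\|_2\le1}\big(\gamma(u')-\varepsilon R(Ju')\big)-\tau .$$
*Its number of evaluations and exact arithmetic operations is polynomial in $n$, $d$, $1/\varepsilon$, $\log(1/\omega)$ and $\log(1/\tau)$.*

(Proof in Appendix F.)

Replacing $J$ by $-J$ gives the same result for descent. If the returned $r$ is small, no direction has a guaranteed rate much above $\varepsilon$ times its radius. This gives a criterion for resuming compilation.

## 7 Conclusions

We extended the gradient bound for lower- and upper-bound ACs from coordinates to arbitrary directions, within a factor $1+\varepsilon$ of what the ACs can justify. The bound is deterministic and requires no change to the compiler. We also showed how to find a direction with a nearly optimal guarantee.

Our optimality statements concern the information in the two ACs; inspecting $F$ further may give tighter bounds. Each direction needs its own evaluations, whereas all intervals (1) come from one backward pass per AC. We have not run experiments, and measuring the effect on training is left to future work.

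## A Proof of Proposition 1

For $I\in G$, let $\chi(I)=1$ if $I$ is a model of $F$, and $\chi(I)=-1$ otherwise. Then $P^*-P^{mid}=\frac12\sum_{I\in G}\chi(I)p(I)$, so
$$DP^*-DP^{mid}=\frac12\sum_{I\in G}\chi(I)\,p(I)S(I).$$
Every sign pattern $\chi$ comes from a consistent CNF, which has one clause per excluded interpretation. The extremes are therefore $\pm R$.

For $v=e_k$ and $a=0$, the term $p(I)|S(I)|$ is the product of the weights of the literals of $I$ not on $x_k$. Hence
$$R(e_k)=\tfrac12\big(\Delta|_{w_k=1}+\Delta|_{w_k=0}\big)=R_k,$$
because $\Delta$ is affine in $w_k$. The triangle inequality then gives $R\le R^{box}$. ∎

## B Proof of Lemma 1

As $W$ is even and $W(0)=0$, assume $s>0$. Let $g(u)=e^{-u}(1-\cos e^u)$. Then
$$\frac{W(s)}s=\frac2\pi\,g_h(\ln(t_0s)),\qquad\text{where } g_h(u)=h\sum_{j\in\mathbb Z}g(u+jh).$$
Since $0\le g(u)\le2e^{-|u|}$, the function $g_h$ is continuous and $h$-periodic. Its Fourier coefficients are $\hat g(2\pi k/h)$ for $k\in\mathbb Z$, where $\hat g(\xi)=\int g(u)e^{-\mathrm i\xi u}\,du$.

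Substituting $y=e^u$ and integrating by parts gives
$$\hat g(\xi)=\int_0^\infty(1-\cos y)\,y^{-2-\mathrm i\xi}\,dy=\frac1{1+\mathrm i\xi}\int_0^\infty y^{-1-\mathrm i\xi}\sin y\,dy .$$
In particular, $\hat g(0)=\pi/2$. We use two standard identities [DLMF, 5.9.7 and 5.4.3]:
$$\int_0^\infty y^{z-1}\sin y\,dy=\Gamma(z)\sin\frac{\pi z}2\quad(|\operatorname{Re}z|<1),\qquad|\Gamma(\mathrm i\xi)|^2=\frac{\pi}{\xi\sinh\pi\xi}.$$
For $\xi\ne0$, they give
$$|\hat g(\xi)|^2=\frac{\pi\sinh^2(\pi\xi/2)}{(1+\xi^2)\,\xi\sinh\pi\xi}=\frac{\pi\tanh(\pi\xi/2)}{2\xi(1+\xi^2)}\le\frac\pi{2|\xi|^3}.$$
The Fourier series of $g_h$ thus converges absolutely, and equals $g_h$ everywhere. Therefore
$$\Big|\frac{W(s)}s-1\Big|\le\frac4\pi\sqrt{\frac\pi2}\sum_{k\ge1}\Big(\frac h{2\pi k}\Big)^{3/2}=\frac{h^{3/2}}{\pi^2}\sum_{k\ge1}k^{-3/2}<0.265\,h^{3/2},$$
since the last sum is below $2.613$. ∎

## C Proof of Theorem 1

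**Part (i).** By Lemma 1, the quantity
$$Q_\infty:=\frac12\sum_{I\in G}p(I)\,W(S(I))=\frac h\pi\sum_{j\in\mathbb Z}\frac{\Delta-\operatorname{Re}\Phi(t_j)}{t_j}$$
satisfies $|Q_\infty-R|\le0.265h^{3/2}R$. From $0\le1-\cos y\le\min\{y^2/2,2\}$, we get
$$0\le\Delta-\operatorname{Re}\Phi(t)\le\min\{mt^2/2,\ 2\Delta\}.$$
Summing two geometric series and using $h\le e^h-1$ yields
$$0\le Q_\infty-Q\le\frac h\pi\sum_{j<-N}\frac{mt_j}2+\frac h\pi\sum_{j>N}\frac{2\Delta}{t_j}\le\frac{e^{-Nh}}\pi\Big(\frac{mt_0}2+\frac{2\Delta}{t_0}\Big)=T.$$
Hence
$$(1-\delta)R-T\le Q\le(1+\delta)R. \tag{3}$$
The left inequality says $R\le\widehat R$, and Proposition 1 gives (2).

**Part (ii).** Here $h=\varepsilon^{2/3}$, so $\delta=0.27\varepsilon$. When the loop stops, $T\le\varepsilon Q/4$. By (3),
$$\frac{\widehat R}R\le\frac{(1+\varepsilon/4)(1+0.27\varepsilon)}{1-0.27\varepsilon}\le1+\varepsilon.$$
The last step is equivalent to $0.3375\varepsilon^2\le0.21\varepsilon$, which holds for $\varepsilon\le1/2$.

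We have $T=\frac4\pi\sqrt\kappa\,R\,e^{-Nh}$. Once $e^{Nh}\ge8\sqrt\kappa/\varepsilon$, this gives $T\le0.16\varepsilon R$. Then (3) gives $Q\ge0.785R$, so $T\le\varepsilon Q/4$ and the loop stops. Thus $N\le h^{-1}\ln(8\sqrt\kappa/\varepsilon)+1$, and the algorithm makes $2N+1$ evaluations.

**Part (iii).** The Cauchy–Schwarz inequality gives $\kappa\ge1$. Let $S_{\max}=\max_{I\in G}|S(I)|$. Then $m\le2RS_{\max}$, so $\kappa\le\Delta S_{\max}/(2R)$. As $p(I)\ge\omega^n$ for every $I$,
$$S_{\max}\le2R\,\omega^{-n}. \tag{4}$$
Since $\Delta\le1$, this proves $\kappa\le\omega^{-n}$.

Next, $S_{\max}\le(|a|+\|v\|_1)/\omega$. All scores for $v=e_k$, $a=0$ have modulus at least 1, so $R_k\ge\Delta/2$. Hence $R^{box}\ge(|a|+\|v\|_1)\Delta/2$, which gives $\kappa\le R^{box}/(\omega R)$. ∎

**Rounded and Degenerate Weights.** Multiply each $z_l$ by a factor within $\rho\le1/n$ of 1. This changes $\Phi(t)$ by at most $((1+\rho)^n-1)\Delta\le2n\rho\Delta$. It therefore changes $Q$ by at most
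$$2n\rho\,\Delta e^{Nh}/t_0=2n\rho\sqrt\kappa\,e^{Nh}R.$$
For $\rho\le h^{3/2}\omega^{n/2}e^{-Nh}/(400n)$, the change is at most $0.005h^{3/2}R$. This is the margin between $0.265$ and $0.27$, so (3) and the theorem remain true. Parts (ii) and (iii) bound $N$ in advance, so $\rho$ can be fixed beforehand. We can use this freedom to make every $Z_k$ nonzero.

Alternatively, any $\Delta[z]$ can be recovered exactly from $n+1$ evaluations. Adding $y$ to all literal weights gives a polynomial in $y$ of degree at most $n$, and at most $n$ values of $y$ make some $Z_k$ vanish. We can thus interpolate from $n+1$ other values.

## D Proofs of the Corollaries

**Corollary 1.** Draw $I$ with probability $p(I)$. The score $S$ is a sum of independent centred terms, and the $k$-th ranges over an interval of length $|v_k|/(w_k(1-w_k))$. Let $\nu=\|v\|_2/(\omega(1-\omega))$. Hoeffding's lemma gives $\mathbb E\,e^{\pm\lambda S}\le e^{\lambda^2\nu^2/8}$. By Jensen's inequality, for $\lambda>0$,
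$$e^{2\lambda R/\Delta}\le\mathbb E\big[e^{\lambda|S|}\mid I\in G\big]\le\frac2\Delta\,e^{\lambda^2\nu^2/8}.$$
Taking logarithms and optimising $\lambda$ gives $R\le\Delta\nu\sqrt{\ln(2/\Delta)/8}$.

All scores for $v=e_k$ have modulus at least $1/(1-\omega)$, so $R^{box}\ge\Delta\|v\|_1/(2(1-\omega))$. Dividing the two bounds and using $\widehat R\le(1+\varepsilon)R$ proves the claim. ∎

**Corollary 2.** The choice of $a$ gives $DP^{mid}=0$ and
$$\partial_v\ln P^*-\partial_v\ln P^{mid}=DP^*/P^*.$$
The bound follows from $|DP^*|\le\widehat R$ and $P^*\ge P^{lb}$.

In Appendix A, take a maximising sign pattern and its opposite. Their counts satisfy $DP'=R$, $DP''=-R$ and $P'+P''=2P^{mid}$. Their logarithmic derivatives differ by $R/P'+R/P''\ge2R/P^{mid}$, and any valid interval is at least this long. ∎

## E Proof of Theorem 2

**Part (i).** We reduce from the #P-hard problem of counting the subsets of integers $c_1,\dots,c_{n-1}$ that sum to $b$. A similar source of hardness is used for total variation distance in [Bhattacharyya *et al.*, 2023].

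Set $c_n=2b-\sum_{k<n}c_k$ and $v=c/2$. The score is $S=\sum_k\pm c_k$, with independent uniform signs. The number of sign vectors with $S=0$ is twice the required count. Let $v'$ extend $v$ by one variable with entry $1/2$. With $P^{lb}=0$ and $P^{ub}=1$, and since $S$ is an integer,
$$R(v')-R(v)=\frac12\,\mathbb E\Big[\frac{|S+1|+|S-1|}2-|S|\Big]=\frac12\Pr[S=0].$$
Two exact radii thus determine the count.

**Part (ii).** Choose $M=2^b$ with $\varepsilon^{-2/3}/4<M\le\varepsilon^{-2/3}/2$, so that $M\ge4$. Let $n=2b$ and
$$v=\tfrac14(1,2,\dots,2^{b-1},-1,-2,\dots,-2^{b-1}).$$
The two halves of an interpretation $I$ encode integers $\alpha,\beta\in\{0,\dots,M-1\}$ in binary, and $S(I)=\alpha-\beta$. For the ACs $P^{lb}=0$ and $P^{ub}=p(I)$, we have $R(v)=2^{-n-1}|\alpha-\beta|$.

Take an $\varepsilon$-accurate linear rule with $K$ evaluations, and let $H_{\alpha\beta}$ be $2^{n+1}$ times its output on these ACs. Each evaluation is a function of $\alpha$ times a function of $\beta$. Hence $H$ has rank at most $K$. Accuracy gives $\big|H_{\alpha\beta}-|\alpha-\beta|\big|\le\varepsilon M$.

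For $1\le\alpha,\beta\le M-2$, set
$$H'_{\alpha\beta}=H_{\alpha+1,\beta}-2H_{\alpha\beta}+H_{\alpha-1,\beta}.$$
Then $H'$ has rank at most $K$, and $H'=2\,\mathrm{Id}+E$ with $|E_{\alpha\beta}|\le4\varepsilon M$. We now use the standard fact that a perturbed identity has high rank (compare [Alon, 2009]). The kernel of $H'$ has dimension at least $M-2-K$, and $E$ acts on it as $-2\,\mathrm{Id}$. In the Frobenius norm,
$$4(M-2-K)\le\|E\|_F^2\le16\varepsilon^2M^2(M-2)^2\le2(M-2),$$
where we used $8\varepsilon^2M^3\le1$. Thus $K\ge M/2-1>\varepsilon^{-2/3}/8-1$.

For the upper bound, note that every nonzero score has modulus in $[1,M]$. Let $\eta=\varepsilon/4$ and $h=\eta^{2/3}$. In Lemma 1, keep only the terms with $\eta/M\le t_j\le1/\eta$. For $1\le|s|\le M$, the omitted terms sum to at most
$$\frac{h}{\pi(1-e^{-h})}\Big(\frac{\eta s^2}M+4\eta\Big)\le3\eta|s|.$$
The total relative error is below $\varepsilon$, and the truncated series vanishes at $s=0$. As $2\operatorname{Re}\Phi(t)=\Phi(t)+\Phi(-t)$, averaging over $G$ gives a linear rule with $O(\varepsilon^{-2/3}\log(1/\varepsilon))$ evaluations. We choose $t_0$ so that no $Z_k$ vanishes. ∎

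## F Proof of Theorem 3

To optimise over directions, we need an approximate subgradient of $R$. We obtain it from a short trigonometric sum that imitates the sign function over an exponentially long range. The averaging over primes is borrowed from fingerprinting [Karp and Rabin, 1987].

**Lemma 2.** *Let $L\ge1$ be an integer and $0<\beta<1$. With a number of operations polynomial in $L$ and $1/\beta$, one can construct a real-valued sum $\sigma(y)=\sum_jb_je^{\mathrm i\xi_jy}$, with real $\xi_j$, such that for all $|y|\le2^L$,*
$$|\sigma(y)|\le1\qquad\text{and}\qquad y\,\sigma(y)\ge(1-\beta)|y|-2.$$

*Proof.* Let $\varphi$ be the odd function that equals $2y-1$ on $[\frac12,1]$, equals $2-y$ on $[1,2]$, and vanishes at all other $y\ge0$. The sum
$$\psi(y)=\sum_{k=0}^L\varphi(y/2^k)$$
equals $\operatorname{sign}(y)$ for $1\le|y|\le2^L$, and equals $\varphi(y)$ for $|y|\le1$.

We approximate $\varphi$ on $[-2^L,2^L]$ within $\eta=\beta/(2L+2)$. For a prime $q$, let $\varphi_q(y)=\sum_{r\in q\mathbb Z}\varphi(y-4r)$. Given $y$ in this range, at most one integer $r$ has $|y-4r|<2$, and it satisfies $|r|\le2^L$. We have $\varphi_q(y)=\varphi(y)$ unless this $r$ is nonzero and divisible by $q$. That happens for at most $L$ primes, and the difference is then at most 1. The average of $\varphi_q$ over the first $\lceil2L/\eta\rceil$ primes is therefore within $\eta/2$ of $\varphi$. These primes have polynomial size.

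Each $\varphi_q$ is continuous, piecewise linear and $4q$-periodic, and its slope jumps have total size 12 per period. Its $j$-th Fourier coefficient has a closed form and, for $j\neq0$, modulus at most $2q/j^2$. Truncating at $|j|\le\lceil8q/\eta\rceil$ adds an error of at most $\eta/2$.

Substituting this approximation into $\psi$ gives a real trigonometric sum with polynomially many terms, within $\beta/2$ of $\psi$. Divide it by $1+\beta/2$ to obtain $\sigma$. Then $|\sigma|\le1$, and $y\sigma(y)\ge(1-\beta)|y|$ for $1\le|y|\le2^L$. For $|y|<1$, the required inequality follows from $y\sigma(y)\ge-1$. ∎

**Approximate Subgradients.** Given $v$, with $a=0$, we compute a vector $g\in\mathbb R^n$ such that
$$\langle g,v'\rangle\le R(v')\ \text{ for all }v',\qquad(1+\varepsilon)\langle g,v\rangle\ge R(v). \tag{5}$$
If $m=0$, take $g=0$. Otherwise, Algorithm 1 with accuracy $1/2$ gives $\widehat R\in[R(v),1.5R(v)]$. Set $\beta=\varepsilon/4$, $s_0=\beta\widehat R$ and $L=\lceil\log_2(2\omega^{-n}/\beta)\rceil$. By (4), $|S(I)|/s_0\le2^L$ on $G$. With $\sigma$ from Lemma 2, define
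$$g=\frac12\sum_{I\in G}\sigma\big(S(I)/s_0\big)\,\nabla p(I).$$
The first part of (5) follows from $|\sigma|\le1$. For the second,
$$\langle g,v\rangle=\frac12\sum_{I\in G}p(I)S(I)\,\sigma\big(S(I)/s_0\big)\ge(1-\beta)R(v)-s_0\Delta\ge(1-2.5\beta)R(v),$$
and $(1+\varepsilon)(1-0.625\varepsilon)\ge1$ for $\varepsilon\le1/2$.

Each coordinate of $g$ is a linear combination of polynomially many sums $\sum_{I\in G}e^{\mathrm itS(I)}\partial_kp(I)$. Such a sum equals $\Delta[z]$, where $z_{x_k}=e^{\mathrm its_{x_k}}$, $z_{\neg x_k}=-e^{\mathrm its_{\neg x_k}}$, and $z_l=w_le^{\mathrm its_l}$ for all other literals. By the interpolation in Appendix C, it costs at most $n+1$ evaluations. Hence $g$ is computed at polynomial cost.

**Optimisation.** Let $c=\nabla P^{mid}$, whose entries are differences of two evaluations of $P^{mid}$. Define
$$f(u)=\gamma(u)-\varepsilon R(Ju)=\langle c,Ju\rangle-(1+\varepsilon)R(Ju).$$
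This function is concave. Since $|c_k|\le1$ and $R_k\le1$, we have $|f|\le3\sqrt n$ on the unit ball $\mathcal B$.

We run the central-cut ellipsoid method from $\mathcal B$. Each step encloses the retained half of the current ellipsoid in a new one, whose volume is at most $e^{-1/(2d+2)}$ times the previous volume [Grötschel *et al.*, 1988]. For $d=1$, this is bisection.

If the centre $u$ lies outside $\mathcal B$, we make a cut that retains all of $\mathcal B$. Otherwise, we compute $g$ for $v=Ju$ and set
$$y=J^\top\big(c-(1+\varepsilon)g\big),\qquad r_u=\langle y,u\rangle.$$
By (5), $r_u\le\gamma(u)$, and $f(u')\le\langle y,u'\rangle$ for all $u'$. If $y=0$, then $f\le0=r_u$ everywhere and we return $(u,r_u)$. If not, we retain the half-space $\langle y,u'\rangle\ge r_u$. Every point $u'$ removed by this cut has $f(u')<r_u$.

Let $u^*$ maximise $f$ on $\mathcal B$, and let $\alpha=\tau/(6\sqrt n)$. By concavity, $f\ge f(u^*)-\tau$ on the ball $\mathcal B'=(1-\alpha)u^*+\alpha\mathcal B$, which lies in $\mathcal B$. After more than $2d(d+1)\ln(1/\alpha)$ steps, the ellipsoid has smaller volume than $\mathcal B'$. Some point of $\mathcal B'$ has then been removed, necessarily at a centre $u\in\mathcal B$. For this centre, $r_u>f(u^*)-\tau$.

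We return the centre in $\mathcal B$ with the largest $r_u$, together with $r=r_u$. The remaining inequality $\partial_{Ju}P^*\ge\gamma(u)$ is Proposition 1. ∎
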